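\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{On the best learning rate for the\\ exponentially weighted average forecaster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Chernov~\cite{Chernov} showed that the exponentially weighted average
forecaster with $N$ experts and learning rate $\sqrt{(4\ln N)/t}$
has regret at most $\sqrt{n\ln N}$ at every time~$n$.
This note determines how far that bound can be lowered when the learning rate
may depend on the past in an arbitrary way.
For every $N$, the best possible bound is $\kappa_N\sqrt n$,
where $\kappa_N$ is the value of a minimization problem
over functions of one variable,
and an optimal rate is obtained by penalizing a function of the entropy
of the weights (Theorem~\ref{thm:exact}).
We have $\kappa_N^2<\ln N$ for all $N\ge2$, and
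$\kappa_N^2$ is always within $3$ of $\ln N-\frac12\ln\ln N$
(Theorem~\ref{thm:size}).
The setting is that of~\cite[Chapter~2]{CBL};
earlier work is compared with ours at the end.

At step $t$ the forecaster predicts $\widehat p_t=\sum_i q_{i,t}f_{i,t}$,
where $f_{i,t}$ is the advice of expert $i$ and
$q_{i,t}=e^{-\eta_tL_{i,t-1}}/\sum_je^{-\eta_tL_{j,t-1}}$.
Here $L_{i,t}$ is the cumulative loss of expert $i$.
The cumulative loss of the forecaster is $\widehat L_t$,
and $R_t$ is the vector with coordinates $R_{i,t}=\widehat L_t-L_{i,t}$.
A \emph{tuning rule} is any function that assigns a rate
$\eta_t\in[0,\infty]$ to the history before step~$t$;
the rate $\infty$ gives equal weights to the current leaders.
For lower bounds we use the \emph{linear game}:
predictions lie in the probability simplex $\Delta\subset\mathbb R^N$,
outcomes lie in $\{0,1\}^N$, the loss is $\ell(p,y)=\langle p,y\rangle$,
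and expert $i$ always predicts the $i$th vertex.

Let $N\ge2$, let $\Delta^\circ$ be the relative interior of $\Delta$,
and let $u$ be the uniform distribution. Put
$$
\Lambda=\ln N\,,\qquad
D(q)=\sum_{i=1}^Nq_i\ln(Nq_i)\in[0,\Lambda]\,,\qquad
\|z\|=\frac12\sum_{i=1}^N|z_i|\,.
$$
Call a continuous nondecreasing function $\phi\colon[0,\Lambda]\to(0,\infty)$
\emph{admissible} if $H=\phi\circ D$ satisfies
\begin{equation}\label{eq:adm}
\frac{d^2}{d\theta^2}H(q+\theta z)\ge\frac{\|z\|^2}{H(q+\theta z)}
\end{equation}
on every open segment in $\Delta^\circ$.
The inequality is meant in the sense of distributions:
$H$ minus a second antiderivative of the right-hand side is convex
on the segment.
For smooth $\phi$ it says that
\begin{equation}\label{eq:smooth}
\phi(s)\left(\phi'(s)\sum_i\frac{z_i^2}{q_i}
 +\phi''(s)\Bigl(\sum_iz_i\ln q_i\Bigr)^2\right)\ge\|z\|^2
\end{equation}
whenever $q\in\Delta^\circ$, $s=D(q)$ and $\sum_iz_i=0$. Define
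$$
\kappa_N=\inf\{\phi(\Lambda):\phi\text{ is admissible}\}\,,
\qquad
S_t=\tfrac13\sqrt{t-1}+\tfrac23\sqrt t\,.
$$

\begin{theorem}\label{thm:exact}
{\rm(a)} Let the loss take values in $[0,1]$ and be convex in the prediction.
Let $\phi$ be admissible, and let $\eta_t\in[0,\infty]$ be chosen so that
the resulting weights minimize
$\sum_iq_{i,t}L_{i,t-1}+S_t\,\phi(D(q_t))$.
Then, for all $n\ge1$ and all outcomes,
$$
\widehat L_n-\min_{i=1,\ldots,N}L_{i,n}\le\phi(\Lambda)\sqrt n\,.
$$
{\rm(b)} For every tuning rule there is an infinite sequence of outcomes
in the linear game on which
$$
\limsup_{n\to\infty}\frac{\widehat L_n-\min_{i}L_{i,n}}{\sqrt n}\ge\kappa_N\,.
$$
{\rm(c)} There is an admissible $\phi$ with $\phi(\Lambda)=\kappa_N$.
\end{theorem}

\begin{proof}
(a) The function $H=\phi\circ D$ is continuous and convex on $\Delta$.
We first check that $q_t$ minimizes
$F(q)=S_tH(q)-\langle q,R_{t-1}\rangle$ over all of $\Delta$.
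Let $q^\eta$ be the weights given by the rate $\eta$ at step $t$.
They are continuous in $\eta\in[0,\infty]$, and $q_t$ minimizes $F$ among them.
If $D(q)\ge D(q^\infty)$, then $F(q^\infty)\le F(q)$.
Otherwise $D(q)=D(q^\eta)$ for some finite $\eta$.
If $\eta=0$, then $q=u=q^0$.
If $\eta>0$, then $F(q^\eta)\le F(q)$, because
$q^\eta$ minimizes $D(\cdot)-\eta\langle\cdot,R_{t-1}\rangle$.

We prove by induction that
\begin{equation}\label{eq:invariant}
\langle q,R_t\rangle\le\sqrt t\,H(q)\qquad\text{for all }q\in\Delta\,.
\end{equation}
Both sides vanish for $t=0$.
For the induction step it suffices, by continuity, to take $q\in\Delta^\circ$.
Put
$$
\tau=\|q-q_t\|\,,\qquad
m=\tfrac23H(q_t)+\tfrac13H(q)\,,\qquad
\delta=\sqrt t-\sqrt{t-1}\,.
$$
On the segment from $q_t$ to $q$, the function $F$ starts with a nonnegative
slope. Integrating~\eqref{eq:adm} twice and bounding $H$ by its chord gives
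$$
F(q)-F(q_t)
\ge S_t\tau^2\int_0^1\frac{(1-\theta)\,d\theta}{(1-\theta)H(q_t)+\theta H(q)}
\ge\frac{S_t\tau^2}{2m}\,.
$$
The last step is Jensen's inequality for the density $2(1-\theta)$,
whose mean is~$1/3$.
The induction hypothesis gives $F(q_t)\ge\frac23\delta H(q_t)$,
and convexity of the loss gives
$\langle q,R_t-R_{t-1}\rangle\le\sum_i(q_{i,t}-q_i)\ell(f_{i,t},y_t)\le\tau$.
Therefore
\begin{align*}
\langle q,R_t\rangle-\sqrt t\,H(q)
&\le\tau-F(q)-\tfrac13\delta H(q)\\
&\le\tau-\frac{S_t\tau^2}{2m}-\delta m
\le\tau\bigl(1-\sqrt{2S_t\delta}\bigr)\le0\,,
\end{align*}
since $2S_t\ge\sqrt t+\sqrt{t-1}=1/\delta$.
This proves~\eqref{eq:invariant}.
At the vertices of $\Delta$ it is the required bound.

\medskip
(b) Fix a tuning rule and a finite sequence of outcomes.
By a \emph{history} we mean a finite extension of this sequence.
Let $c$ be the upper limit, as $n\to\infty$, of the largest value of
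$\max_iR_{i,n}/\sqrt n$ over histories of length~$n$.
It suffices to show that $c\ge\kappa_N$:
then every finite sequence has a proper extension whose ratio exceeds
$\kappa_N-1/j$, and we can extend successively for $j=1,2,\ldots$\,.
So we assume $c<\infty$ and construct an admissible $\phi$
with $\phi(\Lambda)\le c$.

For $q\in\Delta^\circ$, let $h_n(q)$ be the supremum of
$\langle q,R_t\rangle/\sqrt t$ over all histories of length $t\ge n$.
These functions are finite and convex, and they decrease to a convex
function $h\le c$.
Also $h\ge0$, since the zero outcome leaves $R_t$ unchanged.
Hence $h$ is locally Lipschitz and, by Dini's theorem,
$h_n\to h$ uniformly on compact subsets of $\Delta^\circ$.

We first show that $h$ satisfies~\eqref{eq:adm}.
Let $q\in\Delta^\circ$, $\sum_iz_i=0$ and $\|z\|=1$.
Suppose that a polynomial $P$ of degree at most two satisfies
$P(\theta)\ge h(q+\theta z)$ near $0$, with equality at $0$. We claim that
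\begin{equation}\label{eq:touch}
P(0)P''\ge1\,.
\end{equation}
If not, increase $P''$ to a larger value $k>0$ with $kP(0)<1$,
keeping $P(0)$ and $P'(0)$.
Choose $\rho,\varepsilon>0$ so that $q\pm\rho z\in\Delta^\circ$ and
\begin{align*}
h(q+\theta z)&\le P(\theta)\le1/k-\varepsilon&&\text{for }|\theta|\le\rho\,,\\
h(q+\theta z)&\le P(\theta)-3\varepsilon&&\text{for }\rho/2\le|\theta|\le\rho\,.
\end{align*}
Choose $n$ so that $h_n\le h+\varepsilon/2$ on this segment
and $1/(k\sqrt n)\le\rho/2$.
For a history of length $t\ge n$, put
$$
\Psi_t=\max_{|\theta|\le\rho}
 \Bigl(\langle q+\theta z,R_t\rangle-\sqrt t\,P(\theta)\Bigr)\,.
$$
We always have $\Psi_t\le\varepsilon\sqrt t/2$.
Since $P(0)=h(q)$, some history has $\Psi_t\ge-\varepsilon\sqrt t$.
For any such history the maximizer $\theta^*$ satisfies $|\theta^*|<\rho/2$,
so the function being maximized equals
$\Psi_t-\frac k2\sqrt t\,(\theta-\theta^*)^2$.
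Let $y$ be the indicator vector of $\{i:z_i<0\}$.
The outcomes $y$ and $\mathbf 1-y$ change $R_t$ by opposite vectors
$r$ and $-r$, where $\langle z,r\rangle=1$.
Append the outcome whose increment $\sigma r$, $\sigma=\pm1$, satisfies
$\langle q+\theta^*z,\sigma r\rangle\ge0$.
Evaluating at $\theta=\theta^*+\sigma/(k\sqrt t)$, we obtain
$$
\Psi_{t+1}-\Psi_t
\ge\frac1{2k\sqrt t}
 -\bigl(\sqrt{t+1}-\sqrt t\bigr)\Bigl(\frac1k-\varepsilon\Bigr)
\ge\varepsilon\bigl(\sqrt{t+1}-\sqrt t\bigr)\,.
$$
This step can be repeated indefinitely, and eventually
$\Psi_t>\varepsilon\sqrt t/2$. The contradiction proves~\eqref{eq:touch}.

Now let $\varepsilon>0$ be arbitrary and let
$G''(\theta)=1/(h(q+\theta z)+\varepsilon)$.
If $h(q+\theta z)-G(\theta)$ were not convex, then after adding an affine
function to $G$ it would have a local maximum equal to $0$ at some $\theta_0$.
The second-order Taylor polynomial of $G$ at $\theta_0$,
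with its second derivative slightly increased,
would violate~\eqref{eq:touch} at $q+\theta_0z$. Thus
\begin{equation}\label{eq:eps}
\frac{d^2}{d\theta^2}h(q+\theta z)\ge\frac1{h(q+\theta z)+\varepsilon}
\qquad\text{for all }\varepsilon>0\,.
\end{equation}
By monotone convergence, $1/h$ is locally integrable along segments.
As $h$ is locally Lipschitz, it has no zeros.
Letting $\varepsilon\to0$, we get~\eqref{eq:adm} for~$h$.

Next we use the form of the weights.
We claim that at every $q\in\Delta^\circ\setminus\{u\}$
the function $h$ has a subgradient
\begin{equation}\label{eq:subgradient}
\xi=\alpha\mathbf 1+\beta\ln q\,,\qquad\beta\ge0\,,
\end{equation}
where the logarithm is taken coordinatewise.
Take histories of lengths $n\to\infty$ with
$\langle q,R_n\rangle/\sqrt n\to h(q)$.
Continue each for $\lceil\sqrt n\rceil$ steps,
using at step $t$ the indicator vector of $\{i:q_{i,t}>q_i\}$ as the outcome.
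Such a step increases $\langle q,R_t\rangle$ by $\|q_t-q\|$.
By the definition of $h$, the total increase is $o(\sqrt n)$,
so the smallest increase tends to zero.
We thus obtain histories of lengths $t\to\infty$ with
$$
q_{t+1}\to q\qquad\text{and}\qquad\langle q,R_t\rangle/\sqrt t\to h(q)\,.
$$
The coordinates of $R_t/\sqrt t$ are bounded above and all $q_i$ are positive,
so these vectors are bounded. Let $\xi$ be a limit point.
Then $\langle\cdot,\xi\rangle\le h$, with equality at $q$,
so $\xi$ is a subgradient.
Eventually $q_{t+1}\in\Delta^\circ\setminus\{u\}$,
which forces $0<\eta_{t+1}<\infty$.
Then $R_t$ is $\eta_{t+1}^{-1}\ln q_{t+1}$ plus a multiple of $\mathbf 1$.
Since $\mathbf 1$ and $\ln q$ are linearly independent,
\eqref{eq:subgradient} follows in the limit.

Consider a smooth path $q(\theta)$ in $\Delta^\circ\setminus\{u\}$.
If $\xi$ is the subgradient~\eqref{eq:subgradient} at $q(\theta_0)$, then
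$h(q(\theta))-\langle q(\theta),\xi\rangle$ is minimal at $\theta_0$.
So, wherever the locally Lipschitz function $h(q(\theta))$ is differentiable,
its derivative is a nonnegative multiple of that of $D(q(\theta))$.
Consequently $h$ is nondecreasing along paths on which $D$ increases,
and constant along paths on which $D$ is constant.

For $0<x<1$, put
$$
v(x)=\Bigl(x,\frac{1-x}{N-1},\ldots,\frac{1-x}{N-1}\Bigr)\,,
\qquad d(x)=D(v(x))\,.
$$
Then $d'(x)=\ln\frac{(N-1)x}{1-x}$ and $d''(x)=\frac1{x(1-x)}$,
and $d$ maps $[1/N,1)$ increasingly onto $[0,\Lambda)$.
Define $\phi(d(x))=h(v(x))$ for $x\in[1/N,1)$.
This function is positive, continuous, nondecreasing and at most $c$.
Extend it to $\Lambda$ by continuity, and let $H=\phi\circ D$.

To compare $H$ with $h$, write $q\in\Delta^\circ$ as $(x,(1-x)\pi)$,
where $\pi$ is a distribution on $\{2,\ldots,N\}$.
With $J(\pi)=\sum_{i\ge2}\pi_i\ln((N-1)\pi_i)$, we have
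$$
D(q)=d(x)+(1-x)J(\pi)\,,\qquad
\frac{\partial D}{\partial x}=d'(x)-J(\pi)=\sum_{i\ge2}\pi_i\ln\frac{q_1}{q_i}\,.
$$
Let $U$ be the open set on which $\partial D/\partial x>0$.
Starting from $q\in U$, move $\pi$ along a straight line to the uniform
distribution.
Then $J(\pi)$ does not increase, so $\partial D/\partial x$ stays positive
for all $x\ge q_1$.
Also $D\le D(q)$ at $x=q_1$, and $D\to\Lambda$ as $x\to1$.
Hence there is a unique $x\in[q_1,1)$ that keeps $D$ equal to $D(q)$,
and it varies smoothly by the implicit function theorem.
This path stays in $U$ and ends at a point $v(x)$ with $x>1/N$.
It follows that $h=H$ on $U$.

The set $U$ contains every point of $\Delta^\circ\setminus\{u\}$
whose first coordinate is maximal.
Since $H$ is symmetric, it satisfies~\eqref{eq:adm} near every point
other than~$u$.
On a segment through $u$, the function $H$ is continuous,
convex on each side of $u$, and minimal at $u$.
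So its derivative can only jump upwards there,
and~\eqref{eq:adm} holds across $u$ too.
Thus $\phi$ is admissible, and $\kappa_N\le\phi(\Lambda)\le c$.

\medskip
(c) Take admissible $\phi_j$ with $\phi_j(\Lambda)\to\kappa_N$.
(Admissible functions exist: $(\Lambda+s)/(2\sqrt\Lambda)$
satisfies~\eqref{eq:smooth} by the Cauchy--Schwarz inequality.)
The convex functions $\phi_j\circ D$ are uniformly bounded,
so a subsequence converges locally uniformly on $\Delta^\circ$.
The limit is a convex function $h=\phi\circ D$, where $\phi$ is continuous
and nondecreasing on $[0,\Lambda)$ and $0\le\phi\le\kappa_N$.
Inequality~\eqref{eq:eps} passes to the limit.
As before, it implies that $h$ is positive and satisfies~\eqref{eq:adm}.
The continuous extension of $\phi$ to $[0,\Lambda]$ is the required function.
\end{proof}

\begin{theorem}\label{thm:size}
For every $N\ge2$,
$$
\ln N-\frac12\ln\ln N-3
\;\le\;\kappa_N^2\;\le\;
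\ln N-\frac12\ln\Bigl(1+\frac{\ln N}{8e}\Bigr)\,.
$$
In particular, $\kappa_N^2<\ln N$ and
$\kappa_N^2<\ln N-\frac12\ln\ln N+1.54$.
\end{theorem}

\begin{proof}
For the upper bound, put $\rho=\rho(s)=\sqrt{1+s/2}$ and
$w=w(s)=\ln\frac{1+\rho}2$. Then
\begin{equation}\label{eq:w}
0\le w\le\frac{\rho-1}2=\frac s{4(\rho+1)}\le\frac s8\,,\qquad
\frac1{w'}=4\rho(\rho+1)=2s+4\rho+4\,.
\end{equation}
Define
\begin{equation}\label{eq:phi}
A=\Lambda-\frac1\Lambda\int_0^\Lambda w(r)\,dr\,,\qquad
\phi(s)=\frac1{2\sqrt A}\Bigl(A+s-\frac1\Lambda\int_0^sw(r)\,dr\Bigr)\,.
\end{equation}
Then $0<A\le\Lambda$, the function $\phi$ is positive and increasing,
and $\phi(\Lambda)^2=A$.
Since $w$ increases and $s\le\Lambda$,
$$
m:=4\phi\phi'
\ge\Bigl(1-\frac w\Lambda\Bigr)
 +\Bigl(1-\frac w\Lambda\Bigr)^2\frac s\Lambda
\ge1+\frac{s-3w}\Lambda\,,\qquad
k:=-\frac{\phi''}{\phi'}=\frac{w'}{\Lambda-w}\,.
$$

We verify~\eqref{eq:smooth}.
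Let $\E$ denote the average over $i$ with weights $q_i$.
Put $X_i=\ln(Nq_i)$ and $\zeta_i=z_i/q_i$,
and choose $\sigma_i=\pm1$ with $\sigma_iz_i=|z_i|$.
Then~\eqref{eq:smooth} reads
$$
m^{-1}(\E\,\zeta\sigma)^2+k\,(\E\,\zeta X)^2\le\E\,\zeta^2\,.
$$
If $s=0$, this holds because $X=0$ and $m=1$.
Let $s>0$, so that $m>1$.
It suffices that the Gram matrix of $\sigma/\sqrt m$ and $\sqrt k\,X$
be dominated by the identity matrix.
Computing the determinant of their difference, we see that this follows from
\begin{equation}\label{eq:gram}
\frac1k\ge\E X^2+\frac{(\E|X|)^2}{m-1}\,.
\end{equation}

The convex function $\psi(x)=x-1+e^{-x}$ satisfies $\E\,\psi(X)=s$,
because $\E X=s$ and $\E e^{-X}=1$.
We have $\psi(x)\ge x^2/2$ for $x\le0$.
For $x\ge0$ we have $\psi(x)\ge x^2/(x+2)$,
which is a rearrangement of $\tanh(x/2)\le x/2$.
As $X\le\Lambda$, it follows that $\E X^2\le(\Lambda+2)s$.
Further, $\psi(|x|)\le\psi(x)$, so $\psi(\E|X|)\le s$ by Jensen's inequality.
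Hence $\E|X|\le s+1$ and $(\E|X|)^2\le s(\E|X|+2)\le s(s+3)$.
Substitute these bounds into~\eqref{eq:gram}, divide by $\Lambda$
and use $s\le\Lambda$. It is then enough to check that
$$
\frac1{w'}\ge\frac w{sw'}+s+2+\frac{s+3}{1-3w/s}\,.
$$
By~\eqref{eq:w}, the first term on the right is at most $\rho$,
and the last is at most
$(s+3)(1+5w/s)\le s+3+\frac52(\rho-1)+\frac{15}8$.
So the right-hand side is at most $2s+\frac72\rho+\frac{35}8$,
which is less than $2s+4\rho+4$ because $\rho\ge1$.
Thus $\phi$ is admissible and $\kappa_N^2\le A$.

To estimate $A$, let $\theta=(\rho(\Lambda)-1)/(\rho(\Lambda)+1)$,
so that $\Lambda=8\theta/(1-\theta)^2$.
Integration by parts gives $\Lambda-A=-\ln(1-\theta)-\theta/2$.
The function $e^{-\theta}-(1-\theta)^2-\theta/e$ is concave on $[0,1]$
and vanishes at both ends. Therefore
$$
e^{2(\Lambda-A)}=\frac{e^{-\theta}}{(1-\theta)^2}
\ge1+\frac\theta{e(1-\theta)^2}=1+\frac\Lambda{8e}\,,
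$$
and the upper bound follows.

\medskip
For the lower bound we may assume $\Lambda\ge3.5$,
since otherwise the bound is negative.
Let $\phi$ be any admissible function.
With $v$ and $d$ as in the proof of Theorem~\ref{thm:exact},
put $g(x)=\phi(d(x))$ and $g(1)=\phi(\Lambda)$.
By~\eqref{eq:adm}, $g$ is strictly convex and increasing on $[1/N,1]$.
Write $g'$ for its right derivative.
At almost every $x$, the function $g'$ is differentiable
and $g$ has a second-order Taylor expansion, with $g''(x)\ge1/g(x)>0$.
For such $x$, the function $\phi$ has a second-order expansion at $s=d(x)$,
so~\eqref{eq:smooth} holds at $q=v(x)$.
Here $g'=\phi'd'$ and $g''=\phi'd''+\phi''(d')^2$.

Choose $b\in\{-1,0,1\}^N$ with $b_1=0$, $\sum_ib_i=0$
and $j\ge N-2$ nonzero coordinates. Put $\mu=j(1-x)/(N-1)$.
For $z=\lambda_1v'(x)+\lambda_2b/j$ and $q=v(x)$ we have
$$
\sum_i\frac{z_i^2}{q_i}=\lambda_1^2d''+\frac{\lambda_2^2}\mu\,,\qquad
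\sum_iz_i\ln q_i=\lambda_1d'\,,
$$
and $2\|z\|\ge z_1+\langle b,z\rangle=\lambda_1+\lambda_2$.
Taking $\lambda_1=1/g''$ and $\lambda_2=\mu d'/g'$ in~\eqref{eq:smooth} gives
$$
4g\ge\frac1{g''}+\frac{\mu d'}{g'}\,.
$$
For $x\ge1/\Lambda$ we have $d'(x)\ge\ln(Nx)\ge\Lambda-\ln\Lambda$,
and hence $\mu d'\ge K(1-x)$, where
$K=\frac{N-2}{N-1}(\Lambda-\ln\Lambda)$.
Since $\Lambda\ge3.5$,
\begin{equation}\label{eq:K}
K\ge\Lambda-\ln\Lambda-0.11\ge0.6\Lambda\,.
\end{equation}
Put $\gamma=1-1/\Lambda$ and $G(\theta)=g(1-\gamma+\gamma\theta)/\gamma$.
Then, almost everywhere on $[0,1]$,
\begin{equation}\label{eq:ode}
4G\ge\frac1{G''}+\frac{K(1-\theta)}{G'}\,.
\end{equation}

Let
$$
a=G(0)\,,\quad B=G(1)-a\,,\quad\alpha=\frac a{a+B}\in(0,1)\,,\quad
Z(\theta)=4aG'(\theta)-K\,.
$$
The function $Z$ is nondecreasing, and letting $\theta\to0$
in~\eqref{eq:ode} shows that $Z\ge0$.
By~\eqref{eq:ode} and the inequalities $G\le a+B\theta$ and $K\le4aG'$,
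$$
\frac{G'}{G''}\le4(a+B\theta)G'-K(1-\theta)\le Z+4(a+B)\,\theta\,G'\,.
$$
Dividing by $4aG'\ge K$, we get
\begin{equation}\label{eq:Z}
\frac1{Z'}\le\frac ZK+\frac\theta\alpha\qquad\text{almost everywhere.}
\end{equation}

Consider $\Gamma(\theta,Z)=e^{-Z/\alpha}(K\theta+\alpha Z+\alpha^2)$.
For $\theta,Z\ge0$,
$$
\frac{\partial\Gamma}{\partial\theta}=Ke^{-Z/\alpha}\le K\,,\qquad
\frac{\partial\Gamma}{\partial Z}
 =-e^{-Z/\alpha}\Bigl(Z+\frac{K\theta}\alpha\Bigr)\le0\,.
$$
Let $Q(\theta)=\Gamma(\theta,Z(\theta))$.
Then $Q(\theta)-K\theta$ is nonincreasing,
so every increment of $Q$ is at most the integral of $Q'$.
By~\eqref{eq:Z}, $Q'\le0$ almost everywhere. Hence
$$
K\theta e^{-Z(\theta)/\alpha}\le Q(\theta)\le Q(0)\le\alpha^2\le1\,,
$$
that is, $Z(\theta)\ge\alpha\ln(K\theta)$. Integrating, we find
$$
4aB=K+\int_0^1Z(\theta)\,d\theta\ge K+\alpha(\ln K-1)\,.
$$
We also have $G(1)^2\ge4aB\ge K$ and $G(1)^2=4aB+(1-2\alpha)^2G(1)^2$.
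Therefore
\begin{align*}
G(1)^2&\ge K+\alpha(\ln K-1)+(1-2\alpha)^2K\\
&\ge K+\frac{\ln K-1}2-\frac{(\ln K-1)^2}{16K}
\ge\Lambda-\frac12\ln\Lambda-1\,.
\end{align*}
The second step minimizes over $\alpha$, and the third uses
$(\ln K-1)^2\le K$ and~\eqref{eq:K}. Finally,
$$
\phi(\Lambda)^2=\gamma^2G(1)^2
\ge\Bigl(1-\frac2\Lambda\Bigr)\Bigl(\Lambda-\frac12\ln\Lambda-1\Bigr)
\ge\Lambda-\frac12\ln\Lambda-3\,,
$$
as required.
\end{proof}

The affine function $\phi(s)=(\Lambda+s)/(2\sqrt\Lambda)$
in Theorem~\ref{thm:exact} gives the bound $\sqrt{n\ln N}$ of~\cite{Chernov},
with $S_t$ in place of $\sqrt t$ in the learning rate.
For the function~\eqref{eq:phi}, the first-order condition shows that
one can take any solution $\eta_t$ of the scalar equation
$$
\eta_t=\frac{2\sqrt A}{S_t\bigl(1-w(D(q_t))/\ln N\bigr)}\,,
$$
and a solution exists by the intermediate value theorem.
So the gain comes from raising the rate slightly when the weights
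are concentrated.
Bilodeau, Negrea and Roy~\cite{BNR} observed that penalizing a function
of the entropy gives exponential weights with an implicit rate,
and used this to adapt to semi-adversarial data.
Theorem~\ref{thm:exact} shows that no tuning rule has a better
worst-case constant than the best rule of this form.
In its proof, the idea of extracting a regularizer from a regret guarantee
follows~\cite{SST}, and the use of upper limits and touching polynomials
is borrowed from the theory of viscosity solutions~\cite{CIL}.

The closest lower bounds are due to Gravin, Peres and Sivan~\cite{GPS},
who consider a known horizon and rates that do not depend on the data.
For even $N$ and $n\to\infty$ they obtain $\sqrt{(n/2)\ln N}$
for decreasing rates and two thirds of this for arbitrary ones.
Their adversaries either advance a single expert or play two halves
of the experts against each other;
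the vectors $v'(x)$ and $b$ above correspond to these two moves.
The present lower bound is for an unknown horizon and covers
data-dependent rates, including those of~\cite{CBMS} and~\cite{RVGK}.

To compare with other forecasters, consider first $N=2$.
Then~\eqref{eq:adm} is $HH''\ge1$ on $(0,1)$.
The symmetric solution of $HH''=1$ with $H'(1)=y$ has
$H(1)=e^{y^2/2}\big/\bigl(2\int_0^ye^{r^2/2}dr\bigr)$.
The minimum over $y$ is the constant $0.653\ldots$ that
Harvey, Liaw, Perkins and Randhawa~\cite{HLPR}
proved optimal among all forecasters, and so $\kappa_2$ equals this constant.
For large $N$, on the other hand, a recent forecaster of Cai et al.\
(see the account in~\cite{CD}) has regret at most
$(1+o(1))\sqrt{(n/2)\ln N}$ at every time $n$, where $o(1)$ refers to
$N\to\infty$.
By Theorem~\ref{thm:size}, the best tuning of exponential weights
is asymptotically worse than this bound by a factor of~$\sqrt2$.

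\end{document}
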